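# EXISTENCE OF CONTINUOUS LOCALLY UNIFORMLY MONOTONE OPERATORS IN ALL BANACH SPACES, WITH APPLICATION TO MIXED EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every real Banach space $E$ carries, for each $\varepsilon\in(0,1)$, a single-valued, norm-to-norm continuous, locally uniformly monotone operator $T:E\to E^*$ with $\|Tx\|\le\|x\|$ and $\langle Tx,x\rangle\ge(1-\varepsilon)\|x\|^2$. In particular, strictly monotone operators exist on spaces with no equivalent strictly convex norm. The operator can be chosen onto, and is then a homeomorphism, if and only if $E$ is an Asplund space. The same construction gives a continuous monotone selection of the $\varepsilon$-subdifferential of any continuous convex function. As an application, we treat monotone mixed equilibrium problems on boundedly weakly compact convex sets, and on weak\* closed convex sets in duals of Asplund spaces. Under diagonal convexity and semicontinuity assumptions, the auxiliary problems are uniquely solvable, and their solutions converge strongly whenever an equilibrium exists.

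*2020 Mathematics Subject Classification.* Primary: 47H05, 46B03; Secondary: 46B22, 47J25, 49J40.

*Key words and phrases.* Strictly monotone operator, duality mapping, renorming, Asplund space, mixed equilibrium problem, auxiliary principle technique.

## 1. Introduction

Equilibrium problems give a common form to variational inequalities, minimax problems and noncooperative games [1]. Chadli, Pany and Mohapatra [4] considered the following mixed version on a convex subset $K$ of a real Banach space $E$:

$$\text{Find }\bar w\in K\text{ such that }\Phi(y,\bar w,v)\ge0\quad\text{for all }y,v\in K, \tag{1}$$

where $\Phi(y,w,v)=\phi(y,w,v)+b(w,v)-b(w,w)$. They approximate a solution by the auxiliary principle technique [7]. Given $u$ and $\rho>0$, one looks for $w\in K$ with

$$\rho\,\Phi(y,w,v)+\langle T(w-u),v-w\rangle\ge0\quad\text{for all }y,v\in K. \tag{2}$$

Here $T:E\to E^*$, the transpose of the operator written in [4], is linear, bounded and strongly positive. But then $\langle Tx,x\rangle^{1/2}$ is an equivalent Hilbert norm, so the method reaches only isomorphic copies of Hilbert spaces. This raises the question of which Banach spaces have a nonlinear operator that can take the place of $T$.

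The classical substitute is the duality mapping of a good equivalent norm. It is strictly monotone exactly when the norm is strictly convex [14]. It is continuous and locally uniformly monotone when the norm is Fréchet smooth and locally uniformly convex. Every reflexive space has such a norm by the work of Troyanski [16], and much of monotone operator theory rests on this fact.

For general spaces this route is closed. There is no equivalent strictly convex norm on $\ell_\infty(\Gamma)$ with $\Gamma$ uncountable (Day [5]), nor on $\ell_\infty/c_0$ (Bourgain [2]). The space $\ell_\infty$ has no locally uniformly convex renorming, and $\ell_1$, $L_1[0,1]$ and $C[0,1]$ have no Fréchet smooth one; see [6].

Our aim is to show that all these obstructions disappear when the operator is not required to be a gradient. The main result, Theorem 3.3, is the following.

> *For every real Banach space $E$ and every $\varepsilon\in(0,1)$, there is a homogeneous, norm-to-norm continuous operator $T:E\to E^*$ such that, for all $x\in E$ and $r>0$,*
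> $$\|Tx\|\le\|x\|,\qquad \langle Tx,x\rangle\ge(1-\varepsilon)\|x\|^2,\qquad \inf_{\|x'-x\|\ge r}\langle Tx'-Tx,x'-x\rangle>0 .$$

To our knowledge, even a set-valued strictly monotone operator with full domain was previously available only on spaces with a strictly convex renorming. We also prove that $T$ can be taken to be a homeomorphism onto $E^*$ exactly when $E$ is Asplund. By comparison, a duality mapping is onto only in a reflexive space.

The construction starts from a simple formula. Well-order the dual unit ball as $(x^*_\alpha)$, put $r_\alpha(x)=\max\{0,\sup_{\beta<\alpha}\langle x_\beta^*,x\rangle\}$, and set

$$Ax=\sum_\alpha\big(r_{\alpha+1}(x)-r_\alpha(x)\big)\,x^*_\alpha .$$

Each functional is weighted by the amount by which it beats all earlier ones at $x$. This operator is continuous and monotone. Its variants control all members of a totally ordered family of convex functions at once, whatever the cardinality of the family. The second step is to show that countably many such families determine the norm topology of any Banach space.

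Several ingredients have precedents. The positivity of triangular summation is the mechanism behind Gossez's skew operator on $\ell_1$ [8]. Distances to increasing subspaces occur in the renormings of Kadec [10] and Troyanski [16], and localization by a maximum is familiar from Deville's lemma [6, Chapter VII]. Transfinite removal of small slices is a standard device in Asplund spaces; see [11, 13]. A result in a similar spirit is Haydon's construction of smooth bump functions on spaces with no smooth norm [9].

Section 2 contains definitions and preliminary lemmas. The operators are constructed in Section 3. In Section 4 we use them in the auxiliary problem (2). Section 5 treats $\varepsilon$-subdifferentials and mixed variational-like inequalities, and Section 6 closes with some remarks.

## 2. Preliminaries

All spaces are real. Continuity refers to the norm topologies unless stated otherwise, and $\nu$ denotes the function $x\mapsto\|x\|$.

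**Definition 2.1.** An operator $T:E\to E^*$ is *locally uniformly monotone* if it is monotone and, for every $x$ and every sequence $(x_n)$,
$$\langle Tx_n-Tx,x_n-x\rangle\to0\quad\Longrightarrow\quad\|x_n-x\|\to0 .$$

**Definition 2.2.** Let $0<\varepsilon<1$. An *$\varepsilon$-duality operator* on $E$ is a map $T:E\to E^*$ such that

- (T1) $T$ is continuous and $T(\lambda x)=\lambda Tx$ for all $\lambda\in\mathbb R$ and $x\in E$;
- (T2) $\|Tx\|\le\|x\|$ and $\langle Tx,x\rangle\ge(1-\varepsilon)\|x\|^2$ for all $x\in E$;
- (T3) $T$ is locally uniformly monotone.

**Remark 1.** Such an operator is strictly monotone, as one sees by taking constant sequences. It is also a homeomorphism onto its range. Indeed, if $Tx_n\to Tx$, then $(x_n)$ is bounded by (T2), and (T3) applies.

**Definition 2.3.** Let $D\subset E$ be open and convex, and let $p\le q$ be continuous convex functions on $D$. A *ladder* from $p$ to $q$ is a family of pairs $(p_i,q_i)$ of continuous convex functions on $D$, indexed by a linearly ordered set, such that, pointwise,
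$$p\le p_i\le q_i\le q,\qquad q_i\le p_j\ \text{ for }i<j,\qquad \sum_i(q_i-p_i)=q-p .$$
The pairs are its *steps*, the functions $p_i,q_i$ its *rungs*, and the functions $h_i=q_i-p_i$ its *heights*. The ladder is *affine* if $q_i=\max\{p_i,\ell_i\}$ with $\ell_i$ continuous and affine. The linear parts $x_i^*\in E^*$ of the $\ell_i$ are then its *slopes*.

**Lemma 2.4.** *Ladders have the following properties.*

1. *In a ladder from $p$ to $q$, one has $p_i=p+\sum_{j<i}h_j$ and $q_i=p+\sum_{j\le i}h_j$.*
2. *If each step $(p_i,q_i)$ is replaced by a ladder from $p_i$ to $q_i$, the result, ordered lexicographically, is a ladder. Each old rung equals $p$ plus the sum of a subfamily of the new heights.*
3. *Let $a,b$ be continuous and convex, let $\delta>0$, and put $\Theta(r)=\max\{a,b+\delta r\}$. Applying $\Theta$ to the rungs of a ladder from $p$ to $q$ gives a ladder from $\Theta(p)$ to $\Theta(q)$.*
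4. *Let $(r_\alpha)_{\alpha\le\kappa}$ be a monotone transfinite sequence of continuous convex functions that is pointwise continuous at limit ordinals. Its consecutive pairs form a ladder between $r_0$ and $r_\kappa$, with the order reversed if the sequence decreases.*
5. *Let $p\le q$ be continuous and convex, and let $q$ be the supremum of a family $\mathcal A$ of continuous affine functions. Then there is an affine ladder from $p$ to $q$ with all $\ell_i\in\mathcal A$. Its rungs are sublinear if $p$ is sublinear and $\mathcal A\subset E^*$.*

*Proof.* (1) We have $\sum_{j\le i}h_j\le q_i-p$ and $\sum_{j>i}h_j\le q-q_i$. The sum of these two inequalities is an equality, so both are equalities. Assertion (2) follows from the definition and (1).

(3) Fix $x$. The intervals $(p_i(x),q_i(x))$ are disjoint and fill $[p(x),q(x)]$ up to a null set. Integrate over them the derivative of the nondecreasing Lipschitz function $t\mapsto\max\{a(x),b(x)+\delta t\}$.

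(4) Transfinite induction gives $\sum_{\beta<\alpha}|r_{\beta+1}-r_\beta|=|r_\alpha-r_0|$.

(5) Well-order $\mathcal A$ as $(\ell_\alpha)_{\alpha<\kappa}$ and apply (4) to $r_\alpha=\max\{p,\sup_{\beta<\alpha}\ell_\beta\}$. These functions are convex and lie between $p$ and $q$, so they are continuous. $\square$

A Banach space $Y$ is *Asplund* if every continuous convex function on it is Fréchet differentiable on a dense set. This holds if and only if every separable subspace of $Y$ has a separable dual [15, Chapter 2].

We also use Šmulyan's observation. If the support function $\sigma$ of a bounded set $C\subset Y^*$ is Fréchet differentiable at $f\in Y$, then the diameter of the slice $\{x\in C:\langle x,f\rangle>t\}$ tends to $0$ as $t\uparrow\sigma(f)$. Indeed, any two points $x,x'$ of the slice satisfy $\langle x-x',g\rangle\le\sigma(f+g)+\sigma(f-g)-2t$ for all $g\in Y$.

We now state the assumptions on problem (1). Let $Y\subset E^*$ be a subspace that separates the points of $E$, let $\tau=\sigma(E,Y)$, and let $\Phi:K\times K\times K\to\mathbb R$.

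- (H0) $K$ is nonempty and convex, and its intersections with closed balls are $\tau$-compact.
- (H1) (Monotonicity) $\Phi(y,w,v)+\Phi(y,v,w)\le0$.
- (H2) (0-diagonal convexity [4]) $\sum_i\lambda_i\Phi(y_i,w,v_i)\ge0$ whenever $y_i,v_i\in K$ and $w=\sum_i\lambda_iv_i$ is a finite convex combination.
- (H3) $\Phi(y,w,\cdot)$ is $\tau$-lower semicontinuous, and $\limsup_{t\downarrow0}\Phi(y,w+t(v-w),v)\le\Phi(y,w,v)$.

Note that (H1) and (H2) give $\Phi(y,w,w)=0$. The next two lemmas use the standard Minty and KKM arguments, as in [4]. We include them in the form needed below.

**Lemma 2.5.** *Assume (H2) and (H3). Let $C\subset K$ be convex, $w\in C$ and $y\in K$. If $\Phi(y,v,w)\le0$ for all $v\in C$ near $w$, then $\Phi(y,w,v)\ge0$ for all $v\in C$.*

*Proof.* For $v_t=w+t(v-w)$ and small $t>0$, (H2) gives $t\Phi(y,v_t,v)\ge-(1-t)\Phi(y,v_t,w)\ge0$. Divide by $t$ and let $t\downarrow0$. $\square$

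**Lemma 2.6.** *Assume (H0)–(H3). Let $S:E\to Y$ be continuous and monotone, with $\|Sx\|\le M\|x\|$ and $\langle Sx,x\rangle\ge c\|x\|^2$ for some $c,M>0$. Then for each $u\in E$ there is $w\in K$ such that*
$$\Psi(y,w,v):=\Phi(y,w,v)+\langle S(w-u),v-w\rangle\ge0\quad\text{for all }y,v\in K .$$

*Proof.* The trifunction $\Psi$ satisfies (H1)–(H3). Fix $v_0\in K$ and $R>\|v_0-u\|$, and let $K_R=\{v\in K:\|v-u\|\le R\}$.

Take finitely many $y_i\in K$ and $v_i\in K_R$. By (H2) and (H1), every point $\lambda$ of the standard simplex has an index $i$ with $\lambda_i>0$ and $\Psi(y_i,v_i,\sum_j\lambda_jv_j)\le0$. These inequalities define closed subsets of the simplex, so the KKM lemma gives a point satisfying all of them. By compactness, there is $w\in K_R$ with $\Psi(y,v,w)\le0$ for all $y\in K$ and $v\in K_R$. By Lemma 2.5, $\Psi(y,w,v)\ge0$ for $v\in K_R$, and the same holds for all $v\in K$ if $\|w-u\|<R$.

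It remains to bound $w$ independently of $R$. Fix $y$, and choose $r>0$ such that $\Phi(y,v_0,v)\ge-1$ for $v\in K$ with $\|v-v_0\|\le r$. Suppose that $d=\|w-v_0\|>r$, and put $v=v_0+(r/d)(w-v_0)$. Then $\Phi(y,v,v_0)\le1$, so (H1) and (H2) give $\Phi(y,w,v)\le-\Phi(y,v,w)\le d/r$. From $\Psi(y,w,v)\ge0$ we obtain
$$c\|w-u\|^2\le\|w-v_0\|/r+M\|w-u\|\,(\|v_0-u\|+r),$$
which gives the required bound. $\square$

## 3. Existence results

We first attach an operator to an affine ladder.

**Lemma 3.1.** *Consider an affine ladder from $p$ to $q$ on $D$. Suppose that each point of $D$ has a neighborhood $V$ such that the set $\{x_i^*:h_i\not\equiv0\text{ on }V\}$ is bounded. Then*
$$Ax=\sum_ih_i(x)\,x_i^*$$
*defines a continuous map $A:D\to E^*$, and*
$$2\langle Ax-Ax',x-x'\rangle\ \ge\ \big(q(x)-q(x')\big)^2-\big(p(x)-p(x')\big)^2+\sum_i\big(h_i(x)-h_i(x')\big)^2. \tag{3}$$
*Moreover, if $h_i(x_n)\to h_i(x)$ for every $i$ and $(q-p)(x_n)\to(q-p)(x)$, then*
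$$\sum_i|h_i(x_n)-h_i(x)|\to0. \tag{4}$$

*Proof.* The sum in (4) equals
$$2\sum_i\big(h_i(x)-h_i(x_n)\big)^++(q-p)(x_n)-(q-p)(x).$$
It tends to $0$ by dominated convergence. The series defining $A$ converges absolutely, and (4) together with the local bound on the slopes shows that $A$ is continuous.

If $h_i(x)>0$, then $\ell_i(x)=q_i(x)$, while $\ell_i(x')\le q_i(x')$ always. Hence
$$\langle Ax,x-x'\rangle=\sum_ih_i(x)\big(\ell_i(x)-\ell_i(x')\big)\ge\sum_ih_i(x)\big(q_i(x)-q_i(x')\big).$$
Add the same inequality with $x$ and $x'$ exchanged. Put $d_i=h_i(x)-h_i(x')$, $s=\sum_id_i$ and $c=p(x)-p(x')$. By Lemma 2.4(1),
$$\langle Ax-Ax',x-x'\rangle\ge\sum_id_i\Big(c+\sum_{j\le i}d_j\Big)=cs+\frac{s^2}2+\frac12\sum_id_i^2,$$
where all series converge absolutely. Since $c+s=q(x)-q(x')$, this is (3). $\square$

The next lemma takes the place of a locally uniformly convex renorming.

**Lemma 3.2.** *On every Banach space $E$ there is a countable family of ladders from $0$ to $\nu$, with sublinear rungs, that has the following property. If $\|x_n\|\to\|x\|$ and $r(x_n)\to r(x)$ for every rung $r$ of every ladder in the family, then $x_n\to x$.*

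*Proof.* Well-order $E$ as $(e_\alpha)_{\alpha<\kappa}$. For a finite set $F$ of ordinals below $\kappa$, put $V_F=\operatorname{span}\{e_\alpha:\alpha\in F\}$ and $m(F)=\min F$, with $m(\emptyset)=\kappa$. Choose a dense sequence $(v_{F,j})_{j\ge1}$ in $V_F$. For $\beta\le m(F)$, let
$$d_{F,\beta}(x)=\operatorname{dist}\big(x,\ V_F+\operatorname{span}\{e_\gamma:\gamma<\beta\}\big).$$
These seminorms are at most $\nu$, decrease with $\beta$, and are pointwise continuous at limit ordinals. Also,
$$d_{\emptyset,\kappa}=0,\qquad d_{F\cup\{\beta\},\beta}=d_{F,\beta+1}\quad\text{for }\beta<m(F). \tag{5}$$

*Construction.* Fix $j\ge1$ and a rational $\delta\in(0,1)$. By induction on $k\ge0$, we define for every $F$ a ladder $\mathcal L_k(F)$ from $0$ to $\nu$ whose rungs are sublinear and include $\nu$.

The ladder $\mathcal L_0(F)$ has two steps, with middle rung $\operatorname{dist}(\cdot,\mathbb R_+v_{F,j})$.

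To define $\mathcal L_{k+1}(F)$, put
$$a_\beta=(1-\delta)d_{F,\beta}+\delta\nu\qquad(\beta\le m(F)).$$
Take the step $(0,a_{m(F)})$, then the steps $(a_{\beta+1},a_\beta)$ for $\beta<m(F)$ in reverse order, and finally the step $(a_0,\nu)$. By Lemma 2.4(4), they form a ladder. For $\beta<m(F)$, let
$$\Theta_\beta(r)=\max\{a_{\beta+1},\ (1-\delta)d_{F,\beta}+\delta r\}.$$
Then $\Theta_\beta(0)\ge a_{\beta+1}$ and $\Theta_\beta(\nu)=a_\beta$. Replace each step $(a_{\beta+1},a_\beta)$ by the step $(a_{\beta+1},\Theta_\beta(0))$ followed by the ladder $\Theta_\beta\big(\mathcal L_k(F\cup\{\beta\})\big)$. By Lemma 2.4(2) and (3), the result is a ladder, which we call $\mathcal L_{k+1}(F)$. Its rungs are sublinear and include $\nu$ and all the $a_\beta$.

Our countable family consists of the ladders $\mathcal L_k(\emptyset)$ for all choices of $k$, $j$ and $\delta$.

*Verification.* Let $(x_n)$ and $x$ be as in the statement, and call a function $r$ *good* if $r(x_n)\to r(x)$. Fix $\eta>0$.

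Starting from $F_0=\emptyset$, we construct finite sets $F_i$ with $d_{F_i,m(F_i)}(x)<\eta$. We stop if $\operatorname{dist}(x,V_{F_i})<\eta$. Otherwise, the least ordinal $\gamma$ with $d_{F_i,\gamma}(x)<\eta$ is neither zero nor a limit. Write it as $\beta_i+1$. Then $\beta_i<m(F_i)$ and
$$g_i:=d_{F_i,\beta_i}(x)-d_{F_i,\beta_i+1}(x)>0 .$$
Put $F_{i+1}=F_i\cup\{\beta_i\}$. It has the required property by (5). The ordinals $\beta_i$ strictly decrease, so the process stops at some finite stage $k$.

Choose $j$ with $\|x-v_{F_k,j}\|<\eta$, and a rational $\delta\in(0,1)$ with $\delta\|x\|<(1-\delta)g_i$ for all $i<k$. For these parameters, we claim that all rungs of $\mathcal L_{k-i}(F_i)$ are good, for $i=0,\dots,k$.

For $i=0$ this is the hypothesis. Suppose it holds for some $i<k$, and use the notation of the construction with $F=F_i$ and $\beta=\beta_i$. The functions $a_\beta$, $a_{\beta+1}$ and $\nu$ are good, and hence so is $d_{F,\beta}$. By the choice of $\delta$, the strict inequality
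$$(1-\delta)d_{F,\beta}>a_{\beta+1}$$
holds at $x$, and therefore at $x_n$ for large $n$. Let $r$ be a rung of $\mathcal L_{k-i-1}(F_{i+1})$. Since $r\ge0$, we have $\Theta_\beta(r)=(1-\delta)d_{F,\beta}+\delta r$ at all these points. The function $\Theta_\beta(r)$ is a rung of $\mathcal L_{k-i}(F_i)$, so it is good. Thus $r$ is good, and the claim follows.

Taking $i=k$, we find that $\operatorname{dist}(\cdot,\mathbb R_+v)$ is good, where $v=v_{F_k,j}$. So for large $n$ there is $t_n\ge0$ with $\|x_n-t_nv\|<\eta$. Moreover,
$$\|t_nv-v\|=\big|\|t_nv\|-\|v\|\big|\le2\eta+\big|\|x_n\|-\|x\|\big| .$$
Hence $\limsup\|x_n-x\|\le4\eta$. Since $\eta$ was arbitrary, $x_n\to x$. $\square$

**Theorem 3.3.** *Every Banach space admits an $\varepsilon$-duality operator for every $\varepsilon\in(0,1)$.*

*Proof.* *Step 1.* Let $\theta=\varepsilon/2$. Apply Lemma 2.4(5) to $p=(1-\theta)\nu$ and $q=\nu$, with $\mathcal A$ the unit ball of $E^*$. Let $A_0$ be $\theta^{-1}$ times the operator given by Lemma 3.1. It is continuous and positively homogeneous, and it is monotone by (3). The heights at $x$ add up to $\theta\|x\|$, and $h_i(x)>0$ implies $\langle x_i^*,x\rangle\ge(1-\theta)\|x\|$. Therefore
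$$\|A_0x\|\le\|x\|,\qquad\langle A_0x,x\rangle\ge(1-\theta)\|x\|^2 .$$

*Step 2.* Number the ladders of Lemma 3.2 by $k=1,2,\dots$. By the Hahn–Banach theorem, each rung is a supremum of linear functionals of norm at most $1$. By Lemma 2.4(5) and (2), the $k$-th ladder can be refined to an affine ladder from $0$ to $\nu$ with sublinear rungs and slopes of norm at most $1$. Let $A_k$ be its operator. It is continuous, positively homogeneous and monotone, and $\|A_kx\|\le\|x\|$. In particular, $\langle A_kx,x\rangle\ge0$.

Suppose that $\langle A_kx_n-A_kx,x_n-x\rangle\to0$. By (3), $\|x_n\|\to\|x\|$, and $h_i(x_n)\to h_i(x)$ for every height of the refined ladder. By (4) and Lemma 2.4(2), $r(x_n)\to r(x)$ for every rung $r$ of the original $k$-th ladder. Lemma 3.2 now gives
$$\langle A_kx_n-A_kx,x_n-x\rangle\to0\ \text{ for every }k\ge1\quad\Longrightarrow\quad x_n\to x. \tag{6}$$

*Step 3.* Put
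$$T_1=(1-\theta)A_0+\theta\sum_{k\ge1}2^{-k}A_k,\qquad Tx=\tfrac12\big(T_1x-T_1(-x)\big).$$
The series converges uniformly on bounded sets, so (T1) holds. Property (T2) follows from $(1-\theta)^2\ge1-\varepsilon$. The map $x\mapsto-T_1(-x)$ is monotone, so $T-2^{-k-1}\theta A_k$ is monotone for every $k\ge1$. Hence (T3) follows from (6). $\square$

On the dual of an Asplund space, the operator can be given values in the predual.

**Theorem 3.4.** *Let $Y$ be an Asplund space and $E=Y^*$. For every $\varepsilon\in(0,1)$, there is an $\varepsilon$-duality operator on $E$ with values in $Y\subset E^*$.*

*Proof.* In Step 1 above we may take for $\mathcal A$ the unit ball of $Y$, so that $A_0$ has values in $Y$. By Step 3, it suffices to find continuous, positively homogeneous, monotone maps $A_k:E\to Y$ that satisfy $\|A_kx\|\le\|x\|$ and (6).

Fix $k\ge1$ and let $B$ be the closed unit ball of $E$. We choose $f_\alpha\in Y$ with $\|f_\alpha\|\le2$ by transfinite recursion. Given the earlier ones, put
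$$r_\alpha=\max\Big\{\nu,\ \sup_{\beta<\alpha}f_\beta\Big\},\qquad C_\alpha=\{r_\alpha\le1\}.$$
Then $\frac12B\subset C_\alpha\subset B$. If $C_\alpha\ne\frac12B$, its support function $\sigma$ satisfies $\sigma(f)>\|f\|/2$ on a nonempty open cone of $Y$. This cone contains a unit vector $f$ at which $\sigma$ is Fréchet differentiable. Choose $t\in(\frac12,\sigma(f))$ so that $\{x\in C_\alpha:\langle x,f\rangle>t\}$ has diameter less than $1/k$, and put $f_\alpha=f/t$. This slice is nonempty and equals $C_\alpha\setminus C_{\alpha+1}$.

The sets $C_\alpha$ strictly decrease, so the recursion ends with $C_\kappa=\frac12B$, that is, with $r_\kappa=2\nu$. We obtain an affine ladder from $\nu$ to $2\nu$ with slopes $f_\alpha$. Let $A_k$ be one half of its operator. By Lemma 3.1, only (6) remains to be checked.

Suppose that $\langle A_kx_n-A_kx,x_n-x\rangle\to0$. By (3) and (4), $\|x_n\|\to\|x\|$ and $r_\alpha(x_n)\to r_\alpha(x)$ for all $\alpha$. If $x=0$, then $x_n\to x$. Otherwise, rescale so that $\|x\|=1$. Then $x\in C_\alpha\setminus C_{\alpha+1}$ for some $\alpha$, and $r_\alpha(x)=1<r_{\alpha+1}(x)$. Thus $x_n/r_\alpha(x_n)$ lies in $C_\alpha\setminus C_{\alpha+1}$ for large $n$. Undoing the scaling, we get $\limsup\|x_n-x\|\le\|x\|/k$. This proves (6). $\square$

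**Theorem 3.5.** *Let $E$ be a Banach space and $\varepsilon\in(0,1)$. Then $E$ admits an $\varepsilon$-duality operator that maps onto $E^*$ if and only if $E$ is Asplund. Such an operator is a homeomorphism of $E$ onto $E^*$.*

*Proof.* The last assertion follows from Remark 1.

Let $E$ be Asplund and $\theta=\varepsilon/2$. Theorem 3.4 gives a $\theta$-duality operator $S:E^*\to E$. For $e\in E$, apply Lemma 2.6 in the space $E^*$ with its weak\* topology, with $K=E^*$, $u=0$ and $\Phi(y,w,v)=\langle w-v,e\rangle$. It yields $w$ with $Sw=e$. Hence $S$ is a homeomorphism onto $E$.

Put $T=(1-\theta)S^{-1}$. Property (T1) is clear, and (T3) follows from (T3) for $S$ and the continuity of $S$. For $e=Sw$ we have
$$(1-\theta)\|w\|\le\|e\|\le\|w\|,\qquad \langle w,e\rangle\ge(1-\theta)\|w\|^2,$$
which gives (T2).

Conversely, let $T$ be an $\varepsilon$-duality operator onto $E^*$. Then $S=T^{-1}$ is continuous and monotone, with $\|Sw\|\le\|w\|/(1-\varepsilon)$ and $\langle w,Sw\rangle\ge(1-\varepsilon)\|w\|^2$. Let $Z\subset E$ be a closed separable subspace and $z^*\in Z^*$. The set $K$ of extensions of $z^*$ to $E$ is a weak\* closed translate of $Z^\perp$. Lemma 2.6, with $\Phi=0$ and $u=0$, gives $w\in K$ such that $Z^\perp$ annihilates $Sw$. Thus $z=Sw$ belongs to $Z$, and $z^*=(Tz)|_Z$. So $Z^*$ is a continuous image of $Z$ and is separable. Hence $E$ is Asplund. $\square$

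**Remark 2.** The natural strengthenings of Theorem 3.3 are false.

(i) $T$ can be linear only if $E$ is isomorphic to a Hilbert space.

(ii) If $T$ is a gradient, its potential is $\frac12\langle Tx,x\rangle$ up to a constant. Then $\langle Tx,x\rangle^{1/2}$ is an equivalent strictly convex and Fréchet smooth norm. This is impossible on $\ell_\infty/c_0$ and on $\ell_1$.

(iii) Neither the monotonicity nor the continuity can in general be uniform on the unit ball. Regard $s\in\{-1,1\}^n$ as a finitely supported sequence, and let $s^k$ be $s$ with its $k$-th sign changed. Averaging over $s$ gives
$$4\,\mathbb E\langle Ts,s\rangle=\sum_{k=1}^n\mathbb E\langle Ts-Ts^k,s-s^k\rangle .$$
In $c_0$ the left side is at most $4$, so two unit vectors at distance $2$ have pairing at most $4/n$. In $\ell_1$ it is at least $4(1-\varepsilon)n^2$, so two unit vectors $s/n$ and $s^k/n$, at distance $2/n$, have images at least $2(1-\varepsilon)$ apart.

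## 4. Approximations using auxiliary principle technique

We return to problem (1), in either of two settings.

- (a) $E$ is any Banach space, $Y=E^*$, and $T$ is given by Theorem 3.3.
- (b) $E=Y^*$ with $Y$ Asplund, and $T$ is given by Theorem 3.4.

In both, $T$ has values in $Y$ and does not depend on $K$ or $\Phi$. In setting (b), condition (H0) holds for every nonempty weak\* closed convex set.

**Theorem 4.1.** *In setting (a) or (b), assume (H0)–(H3). Then for each $u\in E$ and $\rho>0$, the auxiliary problem (2) has a unique solution.*

*Proof.* Existence is Lemma 2.6. If $w$ and $w'$ are solutions, test each with the other and add. By (H1), $\langle T(w-u)-T(w'-u),w-w'\rangle\le0$, so $w=w'$. $\square$

In the following scheme the center $u$ stays fixed, as in Browder's regularization method [3], and errors are allowed.

**Algorithm (A):**

*Step 0.* Choose $u\in E$, positive numbers $\rho_n\to+\infty$ and nonnegative numbers $\delta_n\to0$. Set $n:=1$.

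*Step 1.* Find $w_n\in K$ such that
$$\rho_n\Phi(y,w_n,v)+\langle T(w_n-u),v-w_n\rangle\ge-\delta_n\quad\text{for all }y,v\in K. \tag{7}$$
Increase $n$ by one and repeat Step 1.

**Theorem 4.2.** *In setting (a) or (b), assume (H0)–(H3), and let $\Omega$ be the solution set of (1). If $\Omega=\emptyset$, then $\|w_n\|\to\infty$. Otherwise, $(w_n)$ converges strongly to the unique $\bar w\in\Omega$ such that*
$$\langle T(\bar w-u),z-\bar w\rangle\ge0\quad\text{for all }z\in\Omega, \tag{8}$$
*and $\|\bar w-u\|\le\operatorname{dist}(u,\Omega)/(1-\varepsilon)$.*

*Proof.* By (7) and (H1),
$$\rho_n\Phi(y,v,w_n)\le\langle T(w_n-u),v-w_n\rangle+\delta_n. \tag{9}$$
Every bounded subsequence has a $\tau$-cluster point $\bar w\in K$. By (9) and (H3), $\Phi(y,v,\bar w)\le0$ for all $y,v\in K$, so $\bar w\in\Omega$ by Lemma 2.5. This proves the first assertion.

Now let $z\in\Omega$. Taking $v=z$ in (9) gives
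$$\langle T(w_n-u),z-w_n\rangle\ge-\delta_n. \tag{10}$$
By (T2), it follows that
$$(1-\varepsilon)\|w_n-u\|^2\le\|w_n-u\|\,\|z-u\|+\delta_n, \tag{11}$$
so $(w_n)$ is bounded. Take any subsequence and a $\tau$-cluster point $\bar w\in\Omega$ of it. By (10),
$$\langle T(w_n-u)-T(\bar w-u),w_n-\bar w\rangle\le\delta_n+\langle T(\bar w-u),\bar w-w_n\rangle .$$
Since $T(\bar w-u)\in Y$, the right side tends to $0$ along a further subsequence. By (T3), that subsequence converges strongly to $\bar w$, and (10) yields (8). By strict monotonicity, (8) has at most one solution in $\Omega$. Hence the whole sequence converges. The distance estimate follows from (11). $\square$

**Remark 3.** In setting (a), the closed span of $K$ is weakly compactly generated, so it has a locally uniformly convex norm depending on $K$ [16]. The gain here is a single continuous operator that serves all problems in $E$. In setting (b), a suitable dual norm may not exist at all: for $Y=C[0,\omega_1]$, no equivalent dual norm on $E$ is strictly convex, by a theorem of Talagrand [6, Chapter VII].

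## 5. Application to mixed variational inequalities

A nonsmooth convex term $j$ in a variational inequality is usually replaced by a differentiable convex approximation [7]. In a general Banach space such approximations need not exist, but Lemma 3.1 provides a substitute for their gradients. For $j:D\to\mathbb R$, write
$$\partial_\varepsilon j(x)=\{x^*\in E^*:\langle x^*,v-x\rangle\le j(v)-j(x)+\varepsilon\ \text{ for all }v\in D\}.$$

**Theorem 5.1.** *Let $j$ be a continuous convex function on an open convex subset $D$ of a Banach space $E$, and let $\varepsilon>0$. Then there is a continuous monotone map $J:D\to E^*$ with $Jx\in\partial_\varepsilon j(x)$ for all $x\in D$.*

*Proof.* Apply Lemma 2.4(5) to $p=j-\varepsilon$ and $q=j$, with $\mathcal A$ the set of continuous affine minorants of $j$. If $h_i(x)>0$, then $\ell_i(x)\ge j(x)-\varepsilon$, and so $x_i^*\in\partial_\varepsilon j(x)$.

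If $|j|\le M$ on a closed ball of radius $2r$ in $D$, then $\partial_\varepsilon j$ is bounded by $(2M+\varepsilon)/r$ on the concentric ball of radius $r$. Thus Lemma 3.1 applies. Put $J=A/\varepsilon$. The first two terms on the right of (3) cancel, so $J$ is monotone. Since $\sum_ih_i=\varepsilon$, the point $Jx$ lies in the closed convex set $\partial_\varepsilon j(x)$. $\square$

**Remark 4.** Continuous selections of $\partial_\varepsilon j$ can be obtained by partitions of unity, as in Michael's theorem [12], but that method does not preserve monotonicity. The map $J$ cannot always be a gradient. For the norm of $\ell_1$, its potential would be a coercive $C^1$ function. This would produce a $C^1$ bump function on $\ell_1$, which does not exist [6].

Consider now the following mixed variational-like inequality, of the type studied in [4]: find $\bar w\in K$ such that
$$\langle N(\bar w,y),\eta(v,\bar w)\rangle+j(v)-j(\bar w)\ge0\quad\text{for all }y,v\in K, \tag{12}$$
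where $N:K\times K\to E^*$ and $\eta:K\times K\to E$.

**Corollary 1.** *In setting (a), suppose that $K$ and $\Phi_0(y,w,v)=\langle N(w,y),\eta(v,w)\rangle$ satisfy (H0)–(H3), and that $j:E\to\mathbb R$ is continuous and convex. Take positive numbers $\rho_n,\varepsilon_n$ with $\rho_n\to\infty$ and $\rho_n\varepsilon_n\to0$. Let $J_n$ be the selection of $\partial_{\varepsilon_n}j$ given by Theorem 5.1, and let $u\in E$. Then for each $n$ there is a unique $w_n\in K$ such that*
$$\Phi_0(y,w_n,v)+\big\langle J_nw_n+\rho_n^{-1}T(w_n-u),\,v-w_n\big\rangle\ge0\quad\text{for all }y,v\in K .$$
*If (12) has a solution, then $(w_n)$ converges strongly to a solution of (12).*

*Proof.* The trifunction $\Phi_0(y,w,v)+\langle J_nw,v-w\rangle$ satisfies (H1)–(H3), so Theorem 4.1 gives $w_n$. We have $\langle J_nw_n,v-w_n\rangle\le j(v)-j(w_n)+\varepsilon_n$. Hence (7) holds with $\delta_n=\rho_n\varepsilon_n$ and $\Phi(y,w,v)=\Phi_0(y,w,v)+j(v)-j(w)$. This trifunction also satisfies (H1)–(H3), and Theorem 4.2 applies. $\square$

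## 6. Concluding remarks

The continuity and local uniform monotonicity of a good duality mapping are available in every Banach space, at the price of a factor $1-\varepsilon$ and the loss of a potential. The results compare with earlier work as follows.

- Theorems 3.3 and 5.1 need no assumption on the space, while their counterparts for gradients fail on classical spaces [2, 5, 6].
- Surjectivity, which for duality mappings characterizes reflexive spaces, here characterizes Asplund spaces.
- The convergence theorems of [4] need a strongly monotone trifunction and, implicitly, a Hilbert structure. Theorem 4.2 needs neither, but it keeps the center fixed and assumes the compactness condition (H0).

The constructions use well-orderings, so they prove existence and are not numerical recipes. We do not know whether Theorem 5.1 has an analogue in every Banach space for monotone operators that are not subdifferentials.
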